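# Tadaki's Ω Number Based on T-Compressible Strings Has Compression Rate T and Solves the Halting Problem for Every T ∈ (0,1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010 Tadaki introduced the real $\overline\Theta_V(T)$, the sum of $2^{-|s|}$ over all strings $s$ which an optimal prefix-free machine $V$ compresses to fewer than $T|s|$ bits. He proved that its compression rate is $T$ when $T\in(0,1)$ is computable. In this paper we ask what happens at the other reals $T\in(0,1)$. We show that, for every such $T$ and every $V$, the program-size complexity of the first $n$ bits of $\overline\Theta_V(T)$ differs from $Tn$ by at most $\log_2 n+O(1)$. These bits solve the halting problem for inputs of length up to $Tn-O(\log n)$, by an algorithm which depends only on $V$ and a compact subinterval of $(0,1)$ containing $T$. Moreover, $\overline\Theta_V(T)$ is Turing equivalent to the join of $T$ and the halting problem. For almost every $T$, the upper bound on the complexity is attained infinitely often up to a constant. Whether $\overline\Theta_V(T)$ is weakly Chaitin $T$-random for all $T\in(0,1)$ depends on $V$.

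*Key words:* algorithmic information theory, Chaitin Ω number, partial randomness, compressible strings, halting problem, logical depth

## 1 Introduction

The program-size complexity $H(s)$ of a binary string $s$ measures how briefly $s$ can be described to an optimal prefix-free machine. Chaitin [3] showed that the halting probability $\Omega$ of such a machine has two properties. Its first $n$ bits have complexity at least $n-O(1)$, and they decide which inputs of length at most $n$ halt.

Tadaki introduced three versions of $\Omega$ with a real parameter $T$, the first in [10] and the other two in [11]:

$$Z_V(T)=\sum_{p\in\operatorname{dom}V}2^{-|p|/T},\qquad \Theta_V(T)=\sum_{H_V(s)<|s|}2^{-|s|/T},\qquad \overline\Theta_V(T)=\sum_{H_V(s)<T|s|}2^{-|s|}.$$

Each has compression rate $T$ if $T\in(0,1)$ is computable. For the first two, some hypothesis on $T$ is necessary, since they are continuous and increasing and therefore take rational values. Their computable values are the subject of Tadaki's fixed point theorems. The third function is a sum of jumps, and [11] gives no fixed point theorem for it.

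In this paper we ask whether $\overline\Theta_V(T)$ needs any hypothesis on $T$. For the analogues of Chaitin's two properties, up to logarithmic terms, it needs none. For every optimal $V$ and every $T\in(0,1)$ we prove that

$$\bigl|H(\overline\Theta_V(T){\restriction}_n)-Tn\bigr|\le\log_2n+O(1)\qquad\text{and}\qquad\overline\Theta_V(T)\equiv_{\mathrm T}T\oplus\emptyset'.$$

In particular no value is computable, so a fixed point theorem for $\overline\Theta_V$ would be vacuous. The finer bounds which hold for computable $T$ behave differently. The upper bound $Tn+O(1)$ fails for almost every $T$. The lower bound $Tn-O(1)$ holds for all $T$ on one optimal machine, and fails for comeager many $T$ on another.

The closest earlier results are the following. Tadaki [11] proved the lower bound $Tn-O(1)$ for left-computable $T$. Calude, Hay, and Stephan [2] studied left-computable partially random reals for computable $T$, and Tadaki [12] determined the query sizes needed between $Z_V(T)$ and the halting problem, again for computable $T$. Merkle and Teutsch [9] characterized Ω numbers by the strings which are compressible by a constant number of bits. Hölzl et al. [6] and Li et al. [8] studied Ω-like functions $F$ of an arbitrary real $x$, and showed that $F(x)$ *together with $x$* computes the halting problem.

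Our main difficulty is to compute from the value alone. Chaitin's argument waits until an approximation from below reaches the given value. If $T$ is unknown, the approximation for a wrong parameter might reach that value too early. We exclude this by showing that no prefix of $\overline\Theta_V(T)$ lies in a set which is both simple and small. The same fact shows that $\overline\Theta_V(T)$ is logically deep with a linear gap, whereas $\Omega$ is shallow [1].

Section 2 fixes notation, and Section 3 develops tools for approximating $\overline\Theta_V(T)$. Section 4 determines its compression rate. Section 5 treats the sets containing its prefixes, and Section 6 applies the result to the halting problem. Sections 7 and 8 examine the upper and lower logarithmic terms.

## 2 Preliminaries

Logarithms are to base two, and $\#S$ is the cardinality of $S$. For $\alpha\in[0,1)$, the string $\alpha{\restriction}_n$ is the $\sigma\in\{0,1\}^n$ with $0.\sigma\le\alpha<0.\sigma+2^{-n}$. Integers, rationals, tuples, and finite sets are coded by strings, a finite set being given by the complete list of its elements. We write $\emptyset'$ for the halting problem, $\oplus$ for the join, and $\equiv_{\mathrm T}$ for Turing equivalence.

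### 2.1 Algorithmic Information Theory

A *prefix-free machine* $C$ is a partial recursive function on strings whose domain is prefix-free. The least length of an input on which it outputs $s$ is $H_C(s)$. A prefix-free machine $V$ is *optimal* if $H_V(s)\le H_C(s)+O(1)$ for every prefix-free machine $C$. We fix an optimal $U$ and put $H=H_U$. We use the following standard facts [3, 4].

- A partial recursive function increases complexity by at most a constant. Also $H(n)\le2\log n+O(1)$, and $H(s)\le|s|+2\log|s|+O(1)$ for nonempty $s$.
- *Kraft–Chaitin theorem.* Given an r.e. list of requests $(k,s)$ of total weight $\sum2^{-k}\le1$, there is a prefix-free machine $C$ such that $H_C(s)$ is the least $k$ requested for $s$. If the weight is merely finite, then $H(s)\le k+O(1)$ for all requests.
- *Coding theorem.* If the reals $P(s)\ge0$ are uniformly left-computable and have a finite sum, then $P(s)=O(2^{-H(s)})$.

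### 2.2 Partial Randomness

A real $\alpha$ is *weakly Chaitin $T$-random* if $H(\alpha{\restriction}_n)\ge Tn-O(1)$, and *strictly $T$-compressible* if $H(\alpha{\restriction}_n)\le Tn+O(1)$. Its *compression rate* is $\lim_nH(\alpha{\restriction}_n)/n$, if the limit exists.

**Theorem 1 (Tadaki [11]).** *Let $V$ be an optimal prefix-free machine and let $T\in(0,1)$. Then $0<\overline\Theta_V(T)<1$. If $T$ is left-computable, then $\overline\Theta_V(T)$ is weakly Chaitin $T$-random. If $T$ is computable, then $\overline\Theta_V(T)$ is strictly $T$-compressible.* □

## 3 Approximation of $\overline\Theta(T)$

From now on $V$ is an optimal prefix-free machine, and $\theta(T)$ abbreviates $\overline\Theta_V(T)$. We fix a power of two $\kappa\le1/8$ and put $I_\kappa=[\kappa,1-\kappa]$. Unless we say otherwise, implied constants and the meaning of "large $n$" depend only on $U$, $V$, and $\kappa$.

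### 3.1 Rounding and Enumeration

Enumerate $\operatorname{dom}V$ without repetition as $p_1,p_2,\dots$, and put $k_t=|p_t|$ and $m_t=|V(p_t)|$. Let $\theta_t(r)$ be the sum of $2^{-|s|}$ over the distinct strings $s=V(p_u)$ with $u\le t$ and $k_u<rm_u$. As the *stage* $t$ grows, $\theta_t(r)$ converges to $\theta(r)$ from below. Since $\sum_t2^{-k_t}\le1$, for every $y\ge0$ we have

$$\sum\{\,2^{-m_t}\mid k_t<(1-\kappa)m_t,\ m_t>y\,\}\le2^{-\kappa y}.\tag{1}$$

Let $Q_n$ be the set of rationals in $I_\kappa$ with denominator at most $n/\kappa$, and let $Q_{n,j}=\{r\in Q_n\mid\lceil rn\rceil=j\}$. Distinct elements of $Q_n$ differ by at least $\kappa^2/n^2$. Hence $\#Q_n=O(n^2)$ and $\#Q_{n,j}=O(n)$.

For $T\in I_\kappa$, let $T_n$ be the least element of $Q_n$ with $T_n\ge T$. Then $\lceil T_nn\rceil=\lceil Tn\rceil$. The sums $\theta(T)$ and $\theta(T_n)$ contain the same strings of length at most $n/\kappa$, so (1) gives

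$$0\le\theta(T_n)-\theta(T)\le2^{-n}.\tag{2}$$

Thus $\theta(T_n){\restriction}_n$ is either $\theta(T){\restriction}_n$ or its successor in $\{0,1\}^n$.

**Lemma 1.** *There is $L\in\mathbb N^+$ such that, for all large $m$ and all $y\in[\kappa m/2,m]$, some $s\in\{0,1\}^m$ satisfies $y\le H_V(s)<y+L$. In particular, $\theta$ is strictly increasing on $I_\kappa$.*

*Proof.* Choose a string $z_1\cdots z_m$ with $H_V(z_1\cdots z_m)\ge m$, and put $s_i=0^{m-i}z_1\cdots z_i$. We obtain $s_{i+1}$ from $s_i$ by deleting the first bit and appending a bit. Hence $H_V(s_{i+1})\le H_V(s_i)+L$ for a constant $L$. Since $H_V(s_0)=O(\log m)$, the first $s_i$ with $H_V(s_i)\ge y$ is as required. □

We measure how often the approximations move by $2^{-\ell}$ by means of

$$M(\ell,b)=\sum_{t:\;k_t<bm_t}\min\{1,2^{\ell-m_t}\}.$$

A *grid* is a set of pairs $(\ell,b)\in\mathbb N^+\times I_\kappa$ in which distinct pairs $(\ell,b)$ and $(\ell,b')$ satisfy $|b-b'|\ge\kappa/\ell$.

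**Lemma 2.**

(i) *For $b\in I_\kappa$, the stages can be divided into at most $1+M(\ell,b)$ intervals, in each of which $\theta_t(r)$ varies by less than $2^{-\ell}$ for every $r\le b$.*

(ii) *The sum of $2^{-b\ell}(1+M(\ell,b))$ over a grid is $O(1)$, uniformly over all grids.*

*Proof.* (i) Add up $2^{-m_t}$ over the stages $t$ with $k_t<bm_t$ which follow the first stage of the current interval. Start a new interval at the stage where this sum reaches $2^{-\ell}$. Each new interval uses terms which contribute at least $1$ to $M(\ell,b)$.

(ii) Each $\ell$ occurs in $O(\ell)$ pairs, so $\sum2^{-b\ell}=O(1)$. Since $b\ge\kappa$ and $1-b\ge\kappa$,

$$2^{-b\ell}\min\{1,2^{\ell-m_t}\}\le2^{-bm_t}\,2^{-\kappa|\ell-m_t|}.$$

For fixed $t$ and $\ell$, the sum of $2^{-bm_t}$ over the pairs with $bm_t>k_t$ is empty or at most

$$\frac{2^{-k_t}}{1-2^{-\kappa m_t/\ell}}=O\bigl(2^{-k_t}(1+|\ell-m_t|)\bigr).$$

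Summing over $\ell$ gives $O(2^{-k_t})$, and summing over $t$ gives $O(1)$. □

For $r\in Q_n$, define the uniformly r.e. sets

$$B(n,r)=\{\,\sigma\in\{0,1\}^n\mid |0.\sigma-\theta_t(r)|<2^{1-n}\text{ for some }t\,\}.$$

By (2) and Lemma 2 (i),

$$\theta(T){\restriction}_n\in B(n,T_n),\qquad\#B(n,r)\le5(1+M(n,b))\quad(r\le b\le1-\kappa).\tag{3}$$

### 3.2 Moving the Approximations

We can increase the approximations by compressing a new string. The idea of using optimality to move an approximation past a given interval comes from Kučera and Slaman [7]. We need it for many parameters at once.

A *process* is an algorithm which watches the stages and has a rational parameter $a\in(0,1)$. At each stage it may take the following two actions, in this order.

First, it may *place obstacles*. An obstacle is a pair of rationals $(r,y)$ with $a\le r\le1-\kappa$, carrying a positive mass. Repeated pairs are treated as different obstacles. Let $\mu_t(\ell)$ be the total mass of the obstacles which the process has placed by stage $t$ and which satisfy

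$$\theta_t(r)<y\le\theta_t(r)+2^{-\ell}.$$

Secondly, it may *push at level $m$*, at a *cost* of $2^{-am}$. To do so at stage $t$, it chooses $s\in\{0,1\}^m$ which is not the output of any of $p_1,\dots,p_t$ of length less than $m$. It then makes no further push until a stage $u$ with $V(p_u)=s$ and $k_u<am$. The push *succeeds* if such a stage exists.

We say that this push *counts* the obstacles contributing to $\mu_t(m)$. If it succeeds, then $\theta_u(r)\ge\theta_t(r)+2^{-m}$ for all $r\in[a,1-\kappa]$, so these obstacles are never counted again. If it fails, it is the last push. In either case, **distinct pushes of a process count disjoint sets of obstacles**.

**Lemma 3.** *Suppose that for each large integer $d$ we have a family of processes, all uniformly effective, and that the total cost of the $d$th family is $O(2^{-d})$. Then, for all sufficiently large $d$, every push in the $d$th family succeeds.*

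*Proof.* The sum of $2^{d/2-am}$ over all pushes in all families is finite. By the Kraft–Chaitin theorem, the string chosen by a push satisfies $H_V(s)\le am-d/2+O(1)$. This is less than $am$ for large $d$. □

In applications of Lemma 3, implied constants are independent of $d$ until $d$ is fixed.

## 4 Compression Rate of $\overline\Theta(T)$

**Theorem 2.** *For all $T\in I_\kappa$ and $n\ge1$,*

$$Tn-\log n-O(1)\le H(\theta(T){\restriction}_n)\le Tn+\log n+O(1).$$

*Moreover, $H(\theta(T){\restriction}_n)\le Tn+O(1)$ for infinitely many $n$. In particular, the compression rate of $\overline\Theta_V(T)$ is $T$ for every $T\in(0,1)$.*

The lower bound rests on the following inequality, which is used again in Section 7.

**Lemma 4.** *For all large $n$ and all $j$,*

$$\sum_{r\in Q_{n,j}}2^{-H(r,\,\theta(r){\restriction}_n)}=O(2^{-j}).$$

*Proof.* Given $d$, run one process for each $(n,j)$ with $n>1/\kappa$ and $Q_{n,j}\ne\emptyset$, with parameter $a=(j-1)/n$. On finding that $U(q)=(r,\sigma)$ with $r\in Q_{n,j}$ and $|\sigma|=n$, it places the obstacle $(r,0.\sigma+2^{-n})$ with mass $2^{-|q|}$. It pushes at level $n-1$ whenever it is not waiting and $\mu_t(n-1)\ge2^{d-j}$.

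A push costs at most $2^{2-j}$, which is at most $2^{2-d}$ times the mass it counts. The total mass in the family is at most $1$. Hence the total cost is at most $2^{2-d}$, and each process pushes finitely often.

Fix $d$ as in Lemma 3. Then each process has $\mu_t(n-1)<2^{d-j}$ at all late stages. On the other hand, for each $r\in Q_{n,j}$, the obstacle from a shortest program for $(r,\theta(r){\restriction}_n)$ contributes to $\mu_t(n-1)$ at all late stages. □

*Proof of Theorem 2.* Put $\sigma=\theta(T){\restriction}_n$, $j=\lceil Tn\rceil$, and $D=j-H(\sigma)-\lceil\log n\rceil$. Suppose that $n$ is large and $D\ge1$. A shortest program for $\sigma$ and a self-delimiting code for $D$ determine $n$ and $j$. A further $\log n+O(1)$ bits specify $T_n$ within $Q_{n,j}$, and one more bit specifies $\theta(T_n){\restriction}_n$. By Lemma 4,

$$j-O(1)\le H(T_n,\theta(T_n){\restriction}_n)\le j-D+2\log D+O(1).$$

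Thus $D=O(1)$, which proves the lower bound.

The largest element of a nonempty $Q_{n,j}$ is $b=\min\{j/n,1-\kappa\}$, a multiple of $\kappa/n$. The pairs $(n,b)$ therefore form a grid. By (3) and Lemma 2 (ii),

$$\sum_{n,j}2^{-j}\max_{r\in Q_{n,j}}\#B(n,r)<\infty.\tag{4}$$

Request length $j+\lceil\log n\rceil$ for every string in $B(n,r)$ with $r\in Q_{n,j}$. Since $\#Q_{n,j}=O(n)$, these requests have finite weight. The upper bound follows from (3).

Finally, by Dirichlet's approximation theorem, there are infinitely many $n$ such that $T$ is within $1/n^2$ of a multiple of $1/n$. For such $n$, the rational $T_n$ is one of the $\kappa^{-2}+1$ smallest or largest elements of $Q_{n,j}$. By (4), we can request length $j$ for all strings in $B(n,r)$ with $r$ among these elements. □

## 5 Finite Sets Containing a Prefix of $\overline\Theta(T)$

A string in a finite set $G$ can be described by $G$ and its position in $G$. Hence Theorem 2 gives $\log\#G\ge Tn-H(G)-O(\log n)$ whenever $\theta(T){\restriction}_n\in G$. In this section we improve this by a factor greater than one.

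**Theorem 3.** *There is $\delta\in(0,1)$, depending on $V$ and $\kappa$, such that for all $T\in I_\kappa$, all $n\ge2$, and all $G\subset\{0,1\}^n$ containing $\theta(T){\restriction}_n$,*

$$\log\#G\ge(1+\delta)\bigl(Tn-H(G)\bigr)-O(\log n).$$

Pushing past the elements of $G$ one at a time would be too expensive. Instead we cross each dense cluster of obstacles by one large push. Small pushes then occur only where the obstacles are sparse, and Lemma 2 bounds how often the approximations can cross the gaps between them. We state this argument as a lemma, since Section 8 also needs it.

Let $\varepsilon=2^{-d}\le\kappa$. A *window* is a pair $(N,a)$, where $N\ge8/\varepsilon$ is a power of two, $a$ is a multiple of $1/N$, and $[a,a+1/N]\subset I_\kappa$. For a given window we write

$$b=a+1/N,\qquad\gamma=a+\varepsilon.$$

Its *levels* are the integers $\ell$ with $N/8\le\ell<N$.

Suppose that finitely many obstacles with $r\in[a,b]$ are placed in each window, in batches, effectively in $d$, $N$, and $a$. Their masses are rational powers of two. The comparisons below are then between algebraic numbers, and so are decidable. For a batch $\mathcal B$ placed at stage $t$, let $\mu^{\mathcal B}$ be its total mass, and let $\mu^{\mathcal B}(\ell)$ be its contribution to $\mu_t(\ell)$ at that stage. The *load* of $\mathcal B$ is

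$$2^{\varepsilon N/4}\mu^{\mathcal B}+\sum_{N/8\le\ell<N}\min\{2^{-a\ell},\,2^{\varepsilon\ell}\mu^{\mathcal B}(\ell)\}.\tag{5}$$

**Lemma 5.** *Suppose that, for each $d$, the total load of all batches in all windows is $O(\varepsilon)$. Then, for all sufficiently large $d$, each window satisfies $\mu_t(\ell)<2^{-\gamma\ell}$ for all its levels $\ell$ at all late stages $t$.*

*Proof.* Call a level $\ell$ *heavy* if $\mu_t(\ell)\ge2^{-\gamma\ell}$. In each window run a process with parameter $a$. Whenever it is not waiting and some level is heavy, it pushes at the least heavy level. It pushes finitely often, because it has finitely many obstacles. By Lemma 3, it suffices to show that the total cost is $O(\varepsilon)$.

A push at a level $m\le N/4$ costs $2^{\varepsilon m}2^{-\gamma m}$, which is at most $2^{\varepsilon N/4}$ times the mass it counts. The first terms of the loads therefore bound the cost of these pushes.

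To treat the other pushes, fix a window and a level $\ell$. Let $X_\ell$ be the sum of $2^{-\gamma m}$ over all pushes in this window at levels $m>\ell$. By Lemma 2 (i), divide the stages into at most

$$1+M(\ell+1,b)\le2(1+M(\ell,b))$$

intervals, in each of which every $\theta_t(r)$ with $r\le b$ varies by less than $2^{-\ell-1}$. Call a batch *large* if $\mu^{\mathcal B}(\ell)\ge2^{-\gamma\ell}$. Start an additional interval at each stage where a large batch is placed.

Consider a resulting interval which contains a push at a level greater than $\ell$, and let $t$ be the stage of the first such push. Then $\ell$ is not heavy at stage $t$. Suppose that an obstacle $(r,y)$ is counted by a push at a level greater than $\ell$, at a stage $u$ of this interval. For every $t'\in[t,u]$,

$$\theta_{t'}(r)<y\le\theta_u(r)+2^{-\ell-1}\le\theta_{t'}(r)+2^{-\ell}.$$

If the obstacle was placed by stage $t$, it thus contributes to $\mu_t(\ell)$, which is less than $2^{-\gamma\ell}$. Otherwise it contributes to $\mu^{\mathcal B}(\ell)$ for its own batch $\mathcal B$, and this batch is not large.

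A push at level $m$ counts mass at least $2^{-\gamma m}$, and different pushes count disjoint sets. Summing over the intervals and multiplying by $2^{\varepsilon\ell}$, we obtain

$$2^{\varepsilon\ell}X_\ell\le2\cdot2^{-a\ell}(1+M(\ell,b))+\sum_{\mathcal B}\min\{2^{-a\ell},\,2^{\varepsilon\ell}\mu^{\mathcal B}(\ell)\}.\tag{6}$$

Now sum (6) over all levels and windows. Each $\ell$ is a level for at most three values of $N$, and $1/N\ge\kappa/\ell$. So the pairs $(\ell,b)$ can be distributed among three grids. Since $2^{-a\ell}\le2\cdot2^{-b\ell}$, Lemma 2 (ii) and the hypothesis show that the right sides sum to $O(1)$.

A push at a level $m>N/4$ contributes to the sum of the left sides the amount

$$2^{-am}\sum_{i=1}^{m-N/8}2^{-\varepsilon i}\ge\frac{2^{-am}}{2\varepsilon},$$

since $m-N/8\ge1/\varepsilon$. These pushes therefore also cost $O(\varepsilon)$ in total. □

*Proof of Theorem 3.* In the window $(N,a)$, search for programs $q$ such that $U(q)$ is a nonempty set $G\subset\{0,1\}^n$ with $N/2<n\le N$. Put $\Delta=an-|q|$, and *admit* $q$ if

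$$\log\#G\le(1+\varepsilon/2)\Delta-12\log N.\tag{7}$$

An admitted program has $6\log N\le\Delta\le n$, so only finitely many are admitted. For each of them, place one batch. It consists of the obstacles $(r,0.\sigma+2^{1-n})$ for all $r\in Q_N\cap[a,b]$ and $\sigma\in G$, each with mass $2^{-\gamma(n-2)}$.

This batch has mass $\mu^{\mathcal B}=O(N\,\#G\,2^{-\gamma n})$. By (7),

$$\begin{aligned}2^{\varepsilon\ell}\mu^{\mathcal B}&=O(2^{-|q|}N^{-11})&&\text{if }\ell\le n-\Delta/2,\\ 2^{-a\ell}&\le2^{-|q|-\Delta/2}\le2^{-|q|}N^{-3}&&\text{if }\ell>n-\Delta/2.\end{aligned}$$

The first case includes $\ell=N/4$. Hence the load is $O(2^{-|q|}N^{-2})$. There are at most $N$ windows for each power of two $N\ge8/\varepsilon$, so the total load is $O(\varepsilon)$. Fix $d$ as in Lemma 5, and put $\delta=\varepsilon/2$.

Let $n$ be large and let $\sigma=\theta(T){\restriction}_n\in G$. Choose a window with $N/2<n\le N$ and $T\in[a,b]$. Then $T_N\in Q_N\cap[a,b]$. By (2), the number $y=0.\sigma+2^{1-n}$ satisfies

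$$0<y-\theta(T_N)\le2^{1-n}.$$

If a shortest program for $G$ were admitted, the obstacle $(T_N,y)$ would give $\mu_t(n-2)\ge2^{-\gamma(n-2)}$ at all late stages. This contradicts Lemma 5. So (7) fails with $|q|=H(G)$, and the theorem follows from $an\ge Tn-1$. □

**Corollary 1 (logical depth).** *Let $g$ be a total recursive function and let $T\in I_\kappa$. Every program on which $U$ outputs $\theta(T){\restriction}_n$ within $g(n)$ steps has length at least $(1+\delta)Tn-O(\log n)$, where the constant also depends on $g$.*

*Proof.* We may assume that the program has length $h\le2n$. Let $G$ be the set of strings of length $n$ which are output within $g(n)$ steps by programs of length $h$. Then $\#G\le2^h$ and $H(G)=O(\log n)$. Apply Theorem 3. □

## 6 Solving the Halting Problem by $\overline\Theta(T)$

Put $\eta=\kappa^2/4$. Call a rational *$n$-active* if it equals $H_V(s)/|s|$ for some $s$ with $1\le|s|\le\eta n$. Let $\rho_n(T)$ be the largest $n$-active rational less than $T$. By Lemma 1, for large $n$ and all $T\in I_\kappa$ it exists and satisfies

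$$0<T-\rho_n(T)\le L/\lfloor\eta n\rfloor.\tag{8}$$

**Theorem 4.** *There is an algorithm, depending on $V$ and $\kappa$, with the following property for all large $n$ and all $T\in I_\kappa$. Given only $\theta(T){\restriction}_n$, it outputs $\rho_n(T)$, an integer $h\ge Tn-O(\log n)$, and the list of all halting inputs for $V$ of length at most $h$.*

The bound on $h$ is optimal up to $O(\log n)$. Indeed, from $h$ and this list one finds a string $s$ with $H_V(s)>h$, so Theorem 2 gives $h\le Tn+\log n+O(1)$.

**Corollary 2.** *For every optimal prefix-free machine $V$ and every $T\in(0,1)$,*

$$\overline\Theta_V(T)\equiv_{\mathrm T}T\oplus\emptyset'.$$

*Proof.* Choose $\kappa$ with $T\in I_\kappa$. By Theorem 4 and (8), $\theta(T)$ computes $T$ and $\operatorname{dom}V$, and $\operatorname{dom}V\equiv_{\mathrm T}\emptyset'$. Conversely, $T$ computes the sequence $(T_n)$, which is recursive if $T$ is rational. Given $T_n$, the oracle $\emptyset'$ computes the left-computable real $\theta(T_n)$. Now use (2). □

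For $b\in Q_n$, let $A(n,b)$ be the union of the sets $B(n,r)$ with $r\in Q_n$ and $r\le b$. List its elements in the order of the first stage $t$ which witnesses their membership, breaking ties lexicographically. The next lemma shows that a true prefix appears late in this list.

**Lemma 6.** *Let $T\in I_\kappa$, $n\ge2$, and $b\in Q_n$ with $T\le b$. Then $\sigma=\theta(T){\restriction}_n$ enters $A(n,b)$ at some stage $\tau$, and every positive $t\ge\tau$ satisfies*

$$k_t\ge Tn-\frac2\delta(b-T)n-O(\log n).$$

*Proof.* We cut the list into blocks, a standard device in algorithmic statistics [13]. Write $A=A(n,b)$. By (3) and Lemma 2 (ii), we have $\sigma\in A$ and $\#A=O(n^22^{bn})$.

Let $z$ be the number of entries from $\sigma$ to the end of the list, including $\sigma$, and put $i=\lfloor\log z\rfloor$. Cut the list from its beginning into blocks of size $2^i$. The block $G$ containing $\sigma$ is complete, so it can be computed from $n$, $b$, $i$, and its ordinal number. Thus $H(G)\le bn-i+O(\log n)$. Theorem 3 gives

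$$i\ge(1+\delta)\bigl(i-(b-T)n\bigr)-O(\log n),$$

and hence $i\le(2/\delta)(b-T)n+O(\log n)$.

At a stage $t\ge\tau$, fewer than $2^{i+1}$ entries are missing. The whole list can be computed from their number, $p_t$, $n$, and $b$. Its numerically largest entry $\sigma'$ satisfies $|0.\sigma'-\theta(b)|<2^{1-n}$. By Theorem 2,

$$bn-O(\log n)\le H(\theta(b){\restriction}_n)\le k_t+i+O(\log n).$$

Substituting the bound on $i$ proves the lemma. □

*Proof of Theorem 4.* Since $\theta$ is strictly increasing on the compact interval $I_\kappa$, a fixed number of bits of $\theta(T)$ determines $T$ to within $\delta\kappa/8$. Using a finite table, the algorithm thus obtains a rational $b\in I_\kappa$ with $0\le b-T\le\delta\kappa/4$. For large $n$ we have $b\in Q_n$.

It next finds the stage $\tau$ of Lemma 6. For large $n$, every $t>\tau$ has $k_t>\kappa n/3$. So the algorithm knows all halting inputs of length at most $\kappa n/3$, and hence all $n$-active rationals less than $1$. Moreover, by (1),

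$$0\le\theta(r)-\theta_\tau(r)\le2^{-\kappa^2n/3}\qquad(r\in I_\kappa).$$

Let $\rho\in I_\kappa$ be $n$-active. If $T\le\rho$, then $\theta(T)\le\theta(\rho)$. If $T>\rho$, then $\theta(T)\ge\theta(\rho)+2^{-\eta n}$. For large $n$ we have $2^{-n}+2^{-\kappa^2n/3}<2^{-\eta n-1}$, so the algorithm can distinguish these cases. It thereby finds $\rho_n(T)$.

Using (8), it now computes a new $b\in Q_n$ with $0\le b-T=O(1/n)$. It finds the stage of Lemma 6 for this $b$. For a suitable constant $c$, all halting inputs of length at most $h=\lfloor bn\rfloor-c\lceil\log n\rceil$ have appeared by that stage. □

## 7 Optimality of the Upper Bound

**Theorem 5.** *For Lebesgue almost every $T\in(0,1)$ there is $c$ such that*

$$H(\theta(T){\restriction}_n)\ge Tn+\log n-c$$

*for infinitely many $n$. In particular, for almost every $T$ the real $\overline\Theta_V(T)$ is not strictly $T$-compressible.*

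*Proof.* Let $I\subset I_\kappa$ be an open interval of length $|I|$. In this proof "large $n$" may depend on $I$, while the constants $\beta$, $c'$, and $c$ do not.

We first count the $n$-active rationals in $I$. Put $Y=\lfloor\eta n\rfloor$. By Lemma 1, there are at least $|I|Y^2/(2L)-O(Y)$ pairs $(k,m)=(H_V(s),|s|)$ with $1\le m\le Y$ and $k/m\in I$. At most $|I|Y^2/g^2+Y/g$ of them have greatest common divisor $g$. So those with $g>4L$ number at most $|I|Y^2/(4L)+O(Y\log Y)$. Each rational comes from at most $4L$ of the remaining pairs. Hence there is $\beta>0$ such that, for large $n$, the interval $I$ contains at least $\beta|I|n^2$ rationals which are $n$-active.

Each such rational $\rho$ belongs to $Q_n$. Let $\rho^+$ be its successor in $Q_n$. For $T\in(\rho,\rho^+]$ we have $\rho_n(T)=\rho$ and $T_n=\rho^+$. By Theorem 4 and (2),

$$H(\rho^+,\theta(\rho^+){\restriction}_n)\le H(\theta(T){\restriction}_n)+O(1).\tag{9}$$

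By Lemma 4, we can choose $c'$ so that each $Q_{n,j}$ contains at most $\beta n/4$ elements $r$ with $H(r,\theta(r){\restriction}_n)\le j+\log n-c'$. For large $n$, the successors $\rho^+$ lie in at most $2|I|n$ of the sets $Q_{n,j}$. Thus at least $\beta|I|n^2/2$ of them are not among these elements.

For a suitable $c$, (9) shows that the corresponding intervals $(\rho,\rho^+]$ lie in

$$E_n=\{\,T\in I_\kappa\mid H(\theta(T){\restriction}_n)\ge Tn+\log n-c\,\}.$$

These intervals are disjoint and have length at least $\kappa^2/n^2$, and all but at most one lie in $I$. So $E_n\cap I$ has measure at least $\beta\kappa^2|I|/3$ for large $n$. The same bound then holds for $I\cap\limsup_nE_n$. Since $I$ is arbitrary, the Lebesgue density theorem shows that $\limsup_nE_n$ has full measure in $I_\kappa$. Finally, let $\kappa$ tend to $0$. □

## 8 Dependence of Partial Randomness on the Machine

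**Theorem 6.**

(i) *There is an optimal prefix-free machine $V$ such that, for comeager many $T\in(0,1)$,*

$$H(\overline\Theta_V(T){\restriction}_n)\le Tn-T\log n+\log\log n$$

*for infinitely many $n$. For these $T$, the real $\overline\Theta_V(T)$ is not weakly Chaitin $T$-random.*

(ii) *There is an optimal prefix-free machine $V$ such that $\overline\Theta_V(T)$ is weakly Chaitin $T$-random for every $T\in(0,1)$.*

By (i), the coefficient $1$ of $\log n$ in the lower bound of Theorem 2 cannot be replaced by a smaller constant valid for all $V$ and $T$. Both machines come from the following construction.

**Lemma 7.** *For $k<m$, let $z(k,m)\in\mathbb N$ be the limit of a nondecreasing, uniformly computable sequence of natural numbers, and suppose that $\sum z(k,m)2^{-k}\le1/4$. Let $R$ be a recursive set of such pairs $(k,m)$, with at most one $k$ for each $m$. Then there is an optimal prefix-free machine $V$ such that*

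$$\#\{\,s\in\{0,1\}^m\mid H_V(s)=k\,\}\ge z(k,m),$$

*with equality whenever $(k,m)\in R$.*

*Proof.* When we find $U(p)=s$, we make an *ordinary* request for $s$. Its length is $|p|+2$, unless $(|p|+2,|s|)\in R$, in which case it is $|p|+3$.

For each $(k,m)$ we also maintain a set of strings whose size is the current approximation to $z(k,m)$. A new member is a string of length $m$ with no request of length less than $m$ so far, and it receives a request of length $k$. If a member later receives an ordinary request of length less than $k$, it is removed and replaced.

The ordinary requests have weight at most $1/4$. A string is a member at most once, so the requests made for removed members also have weight at most $1/4$. The same bound holds for current members. Thus the total weight never exceeds $3/4$. In particular a new member is always available, since requests of length less than $m$ for all strings of length $m$ would have weight at least $2$.

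Each maintained set eventually stabilizes. The Kraft–Chaitin theorem gives the required machine, and it is optimal because $H_V\le H+3$. □

*Proof of Theorem 6 (i).* We create many jumps of equal size, and use them to put a block of zeros into the value. Li et al. [8] also use small perturbations of the argument to obtain nonrandom values of their function.

Let $a_1,a_2,\dots$ be a recursive list of the rationals in $(0,1)$ in which each occurs infinitely often. Write $a_i=u_i/v_i$ in lowest terms. Choose integers $h_i\ge i+2$ recursively so that the numbers $n_i=2v_i^22^{h_i}$ satisfy $n_{i+1}>v_in_i$. We omit the index $i$ where possible, and put $K=[a-1/(vn),a)$.

Put $(k,m)$ into $R$ if, for some $i$, we have $k/m\in K$ and $m-k\le n$. For such a pair, $1\le um-vk\le m/n$ and $m/v<m-k$, so $n\le m<vn$. These ranges are disjoint for different $i$, and $mK$ has length less than $1$. Thus $R$ is recursive and has at most one pair for each $m$.

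Call $(k,m)$ *selected* if $n\le m<n+v2^h$ and $um-vk=1$. There are exactly $2^h$ selected pairs for the index $i$. Their ratios $k/m=a-1/(vm)$ are distinct and lie in $K$. Since $v$ divides $n$, they satisfy $k\ge n/v=2v2^h$, and so $m-n-k\le-v2^h$. In particular they belong to $R$.

Put $z(k,m)=2^{m-n}$ for the selected pairs, and $z(k,m)=0$ otherwise. Then

$$\sum z(k,m)2^{-k}\le\sum_i2^{h_i-v_i2^{h_i}}\le\sum_i2^{-h_i}\le\frac14.$$

Let $V$ be given by Lemma 7. The strings with $|s|-H_V(s)>n$ have $\sum2^{-|s|}<2^{-n}$. Hence, for $T\in K$,

$$\theta(T)=\theta(a)-\nu(T)2^{-n}-\xi,\qquad0\le\xi<2^{-n},$$

where $\nu(T)$ is the number of ratios in $[T,a)$ selected for the index $i$.

Each value $0,\dots,2^h-1$ is taken by $\nu$ on a nonempty open subinterval of $K$. Take such a subinterval on which $\nu(T)$ is the integer written by the last $h$ bits of $\theta(a){\restriction}_n$. There $|\theta(T)-0.\pi|<2^{-n}$, where $\pi=\theta(a){\restriction}_{n-h}$. The length of $\pi$ determines $i$, since $n_i-h_i$ is strictly increasing. By Theorem 1,

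$$H(\theta(T){\restriction}_n)\le H(\pi)+O(1)\le a(n-h)+O(1)\le Tn-T\log n+O(1).$$

Here the constants depend on the rational $a$, but not on its index $i$. For all sufficiently late occurrences of $a$, the last constant is at most $\log\log n$.

Thus, for each $n_0$, the set of $T$ satisfying the asserted inequality for some $n\ge n_0$ contains open intervals arbitrarily close to every rational in $(0,1)$. It therefore contains a dense open set. Intersecting over $n_0$ proves (i). □

*Proof of Theorem 6 (ii).* Here we arrange that nearby jumps rarely have similar sizes.

*Step 1: the machine.* For $\rho=k/m\in(0,1)$ in lowest terms, put

$$w(\rho)=m-k+H(\rho),\qquad J(\rho)=\sum_{H_V(s)=\rho|s|}2^{-|s|}.$$

Thus $\theta(T')-\theta(T)=\sum_{T\le\rho<T'}J(\rho)$. Obtain $V$ from Lemma 7 with $R=\emptyset$, taking $z(k,m)=\lfloor2^{k-H(k/m)-2}\rfloor$ for coprime $0<k<m$ and $z(k,m)=0$ otherwise.

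Now fix $\kappa$. Let $F$ be the set of $\rho\in I_\kappa$ with $k<H(\rho)+2$ or $m-k=1$. It is finite, since $H(\rho)=O(\log m)$. For rationals $\rho\in I_\kappa\setminus F$,

$$2^{-w(\rho)-2}\le J(\rho)\le2^{k-m}\sum_{t:\;k_t=\rho m_t}2^{-k_t}=O(2^{-w(\rho)}),\tag{10}$$

where the last estimate is the coding theorem.

*Step 2: the distribution of the jumps.* Let $I\subset I_\kappa\setminus F$ be an interval containing a rational. Let $\rho_0$ be the rational in $I$ nearest to the root of the Stern–Brocot tree [5, Section 4.5]. It is the mediant of its two parents $k'/m'<k''/m''$. Every rational $\rho\in I$ lies in the subtree of $\rho_0$. So it has the reduced form

$$\rho=\frac{\alpha k'+\beta k''}{\alpha m'+\beta m''}$$

with positive integers $\alpha,\beta$, and it is at most $g-2$ generations below $\rho_0$, where $g=\alpha+\beta$.

It follows that $H(\rho_0)\le H(\rho)+2\log g+O(1)$. Since $\rho_0\notin F$, we have $k''/m''\ne1$, so $m'-k'\ge1$ and $m''-k''\ge1$. Therefore

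$$w(\rho)\ge w(\rho_0)+g/2-O(1),\tag{11}$$

and fewer than $g$ rationals correspond to each value of $g$.

The sets $P_n=\{\rho\in\mathbb Q\cap I_\kappa\mid w(\rho)\le n\}$ are uniformly r.e. They satisfy $P_n\subset Q_n$, and $F\subset P_n$ for large $n$. We claim that there is an integer $e\ge1$ such that the following hold for large $n$.

(a) If $T\le r$ lie in $I_\kappa$ and $[T,r)$ contains no element of $P_n$, then $\theta(r)-\theta(T)\le2^{e-n}$.

(b) If $\ell\le n$, and $r\le r'$ lie in $I_\kappa$ with $\theta(r')-\theta(r)\le2^{1-\ell}$, then $\#(P_n\cap[r,r'])<e(n-\ell+1)^2$.

For (a), apply (10) and (11) to $I=[T,r)$. Since $w(\rho_0)>n$, the jumps sum to $O(2^{-n}\sum_gg2^{-g/2})$.

For (b), consider each of the at most $\#F+1$ components of $[r,r')\setminus F$. By (10), its rational $\rho_0$ has $w(\rho_0)\ge\ell-3$. By (11), its elements in $P_n$ have $g=O(n-\ell+1)$. This proves the claim.

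*Step 3: the obstacles.* We apply Lemma 5. Obstacles are placed only in windows with $N\ge N_0$, where $N_0$ will be computed from $d$. For $N/2<n\le N$, the *$n$-points* of the window are $b$ and the elements of $P_n\cap[a,b]$ enumerated so far.

Call a stage $t$ *sparse* if, for all such $n$ and all $0\le\ell\le n$, every interval of length $2^{-\ell}$ contains $\theta_t(r)$ for at most $e(n-\ell+1)^2$ of the $n$-points $r$. This is decidable. By (b), all late stages are sparse.

Admit a program $q$ if $U(q)=\sigma$ has length $n\in(N/2,N]$ and $|q|\le an-4d$. At the next sparse stage, place a batch consisting of the obstacles

$$(r,\ 0.\sigma+2^{e+1-n}),\quad\text{each of mass }2^{-\gamma(n-e-2)},$$

for all current $n$-points $r$. Whenever a new $n$-point appears, place one additional batch. It supplies the obstacles at this point for all programs with output length $n$ whose batches have already been placed.

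For the batch of a program $q$, sparseness bounds the sum in (5) by

$$O\Bigl(2^{-an}\sum_{i\ge0}(i+1)^22^{-\varepsilon i}\Bigr)+\sum_{\ell>n}2^{-a\ell}=O(\varepsilon^{-3}2^{-an}).$$

The program $q$ determines $n$ and $N$. In the windows which admit it, the numbers $an$ are at least $|q|+4d$ and are more than $1/2$ apart. Summing over these windows and over $q$ gives $O(\varepsilon^{-3}2^{-4d})=O(\varepsilon)$.

Each window has $O(N^2)$ additional batches, and for each of them the sum in (5) is at most $N2^{-\kappa N/8}$. The total mass in a window is $O(N2^{-\varepsilon N/2})$, since each admitted $q$ gives $O(N)$ obstacles of mass $O(2^{-|q|-\varepsilon n})$. Hence all remaining terms of the loads sum to $O(N^32^{-\varepsilon N/8})$ in each window.

We can therefore compute $N_0$ so that the total load is $O(\varepsilon)$. We also take $N_0$ so large that (a), (b), and $n-e-2\ge N/8$ hold in every window used. Fix $d$ as in Lemma 5.

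*Step 4: conclusion.* Let $T\in I_\kappa$, let $n$ be large, and suppose that $\sigma=\theta(T){\restriction}_n$ has $H(\sigma)\le Tn-4d-1$. Choose a window with $N/2<n\le N$ and $T\in[a,b]$. It admits a shortest program for $\sigma$.

Let $r$ be the least number not less than $T$ which ever becomes an $n$-point. By (a), the number $y=0.\sigma+2^{e+1-n}$ satisfies $0<y-\theta(r)\le2^{e+1-n}$. The obstacle $(r,y)$ therefore gives

$$\mu_t(n-e-2)\ge2^{-\gamma(n-e-2)}$$

at all late stages, contrary to Lemma 5. Thus $\theta(T)$ is weakly Chaitin $T$-random. Since $V$ does not depend on $\kappa$, this holds for every $T\in(0,1)$. □
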